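# Ergodicity of the Adaptive Directional Metropolis-within-Gibbs algorithm under moment and path conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive directional Metropolis-within-Gibbs algorithm of Bai (2009) moves along the eigenvectors of the empirical covariance matrix. Its ergodicity was asserted for targets that have regular contours and decay exponentially in a wide cone of directions. We show that the assertion fails when the scale is tuned on a window of fixed length. With the cumulative acceptance average in its place, we prove convergence in total variation and a strong law of large numbers for both scans. The target must be locally bounded away from zero and infinity, have a finite moment of sufficiently high order, and satisfy a path condition that excludes deep valleys. The proposals must satisfy a regularity condition, which Gaussian proposals do. The result holds for almost every initial value, and we characterize the exceptions. There are none for Gaussian proposals and any finite Gaussian mixture target.

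## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) algorithms tune their proposals from their own output. After the adaptive Metropolis algorithm of Haario et al. (2001), general convergence theorems were given by Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Atchadé and Fort (2010), Bai et al. (2011) and Fort et al. (2011). Saksman and Vihola (2010) allowed unbounded covariance estimates for super-exponential targets. Łatuszyński et al. (2013) treated adaptive Metropolis-within-Gibbs samplers in fixed coordinates.

Bai (2009) let the coordinates rotate. His *adaptive directional Metropolis-within-Gibbs* (ADMG) algorithm has a random-scan version, ADRSMG, and a systematic-scan version, ADSSMG. His Theorem 1 asserts that both are ergodic under five conditions, A1–A5. We know of no later theorem that covers this algorithm. The recent general results need rare adaptation (Chimisov et al., 2018), changes that are small on average in total variation (Laitinen and Vihola, 2024), or tightness together with kernels whose singular parts are discrete (Chotard, 2026). Brown and Rosenthal (2024) allow mutually singular kernels, and obtain weak convergence from Wasserstein versions of containment and diminishing adaptation.

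Section 2 recalls Bai's conditions and explains why rotation is difficult. These conditions exclude the Gaussian needle for which ADMG was designed. Section 3 shows that one detail of the algorithm has to be changed: with an acceptance window of fixed length, A1–A5 do not imply ergodicity.

In Section 4 we average the acceptance probabilities over the whole run and state Theorem 1. A moment condition and a path condition replace exponential decay, differentiability and the contour condition. We assume no drift inequality, spectral gap, bound on the empirical covariance or separation of its eigenvalues. For proposals satisfying a regularity condition, the theorem gives ergodicity and a strong law for almost every initial value, and a necessary and sufficient criterion for each individual one. It covers every initial value under a further local condition on the target, provided that the tails are at most exponential or the proposals have a fixed component. The proof is in Section A.

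## 2 Background

Let $\pi$ have a positive probability density $t$ on $\mathbb R^d$, and put $\alpha(x,y)=1\wedge t(y)/t(x)$. A *Metropolis step* in the unit direction $e$ draws $Z$ from an even density $q$ and moves from $x$ to $x+Ze$ with probability $\alpha(x,x+Ze)$. Its kernel $P_e$ is a self-adjoint contraction of $L^2(\pi)$, and

$$\langle u,(I-P_e)u\rangle=\frac12\iint q(z)\,\big(t(x)\wedge t(x+ze)\big)\big(u(x+ze)-u(x)\big)^2dz\,dx. \tag{2.1}$$

An adaptive algorithm is *ergodic* from an initial value if $\|P(X_n\in\cdot)-\pi\|_{TV}\to0$.

ADMG takes such steps along the eigenvectors of the empirical covariance matrix $\Sigma_n$. Along an eigenvector with eigenvalue $\lambda_i$ the proposal variance is $0.01+\lambda_i\theta_n$, where

$$\theta_n=\exp\big(2d(\bar\alpha_n-0.3)\big). \tag{2.2}$$

In Bai (2009), $\bar\alpha_n$ is the mean acceptance probability in a block of $k$ steps. We read this as the last completed block.

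Bai's condition A1 requires $t$ to be positive and continuously differentiable. A2 and A3 require each proposal density to be even and bounded below near zero. A5 is the contour condition $\limsup_{|x|\to\infty}\langle x/|x|,\nabla t/|\nabla t|\rangle<0$. A4 requires constants $0<1/\beta\le\delta<\Delta$ for which

$$\limsup_{|x|\to\infty}\ \sup_{|e|=1,\ \langle e,x\rangle\le-|x|/\sqrt d}\ \frac{t(x)}{t(x+ze)}\le \exp(-\beta z),\qquad z\in[\delta,\Delta]. \tag{2.3}$$

It also requires the corresponding bound for outward steps, and that the infimum of $\int_\delta^\Delta zq(z)dz$ over all proposals exceed $d/(\beta(\mathrm e-1))$.

These conditions are restrictive. The last one fails for Gaussian proposals of unbounded variance. Also, (2.3) fails for Bai's two-dimensional Gaussian needle, which has variances $20$ and $10^{-4}$. To see this, place $x$ and $-e$ at angles of $20^\circ$ on opposite sides of the long axis. The ratio in (2.3) then tends to infinity.

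The usual proof of ergodicity needs diminishing adaptation, and rotation obstructs this in two ways. First, if two bases have no axis in common, their random-scan kernels at $x$ are carried by sets that meet only at $x$. Their total variation distance is then at least the probability of moving, however close the bases are. Second, eigenvectors are discontinuous at repeated eigenvalues, so convergence of $\Sigma_n$ does not make successive bases close.

## 3 A Toy Example

**Proposition 1.** *For every fixed $k\ge1$ there are a target on $\mathbb R$ and a proposal family with variances $0.01+\Sigma\theta$ that satisfy A1–A5, and for which ADMG with window $k$, started at $0$, is not ergodic.*

**Proof.** Put $\ell_0=\sqrt{0.03}$ and $\ell=\sqrt{3(0.01+2\Sigma\theta)}$. Let $q$ be the equal mixture of the uniform densities on $[-\ell_0,\ell_0]$ and $[-\ell,\ell]$. It has the required variance. Its maximum
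$$m(\Sigma,\theta)=\frac1{4\ell_0}+\frac1{4\ell}$$
is attained throughout $[-\ell_0,\ell_0]$.

For small $\tau>0$ let $I=[-\tau,\tau]$, $J=[-1/20,1/20]$ and $\Pi=J\setminus(-2\tau,2\tau)$. Choose an even, positive $C^1$ density $t$, nonincreasing in $|x|$, with $\pi(J)\ge1-\tau$. Let it equal $\tau^{-1/2}$ on $I$, be constant on $\Pi$, and be proportional to $e^{-x^2}$ for $|x|\ge1$. Then $\pi(\Pi)\ge1-5\sqrt\tau$. Conditions A1–A5 hold with $\delta=\ell_0/2$, $\Delta=\ell_0$ and large $\beta$.

Suppose that the algorithm is ergodic. Constants below may depend on $k$ but not on $\tau$.

We first bound $\Sigma_n$. Let $V(x)=e^{|x|}$ and $v=|x|\vee1$. Outward moves increase $V$ in expectation by at most
$$C+C\int_{|y|>v}e^{|y|+v^2-y^2}dy\le C+Ce^v/v.$$
For $|x|\ge1$, an inward move of length in $[\ell_0/2,\ell_0]$ has probability at least $1/8$. Hence $PV\le(1-c)V+C$ for all the kernels. It follows that $E\Sigma_n\le C$ and $E|\Sigma_{n+1}-\Sigma_n|\le C/n$.

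From any point of $\Pi$, a move of length at least $1/100$ has probability at least $c$. By ergodicity and Markov's inequality, for large $n$ at least half of the first $n$ states lie in $\Pi$ with probability at least $0.95$. Now $\Sigma_n\ge(4n)^{-1}\sum_{j<n}(X_{j+1}-X_j)^2$. The martingale law of large numbers therefore gives
$$P(X_n\in\Pi,\ c\le\Sigma_n\le C)\ge1/2\quad\text{for large }n.$$

Put $\psi_n=1/m(\Sigma_n,e^{-0.6})$ and $r_n=\psi_n\,m(\Sigma_n,\theta_n)$. Then $1-\bar\alpha_n\le r_n\le1$. Apply the last display at the start of the block that defines $\bar\alpha_n$. With conditional probability at least $c$ the next proposal lies in $\Pi$, and then $\bar\alpha_n\ge1/k$. Since $m$ is strictly decreasing in $\theta$ when $\Sigma>0$, there is $c_1>0$ such that
$$\limsup_n Er_n\le1-c_1.$$

At a point of $I$ the mean acceptance probability is at most $C\sqrt\tau$. Conditioning on $X_{n-2k}\in I$ thus gives
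$$\liminf_n E[r_n;X_n\in I]\ge(1-C\sqrt\tau)\pi(I).$$

A step enters $I$ with probability at most $2\tau m$. It leaves $I$ with probability at least $2\tau m\,\pi(J\setminus I)/\pi(I)$. Hence
$$E\big[\psi_n\big(\mathbf 1_I(X_{n+1})-\mathbf 1_I(X_n)\big)\big]\le2\tau\Big\{Er_n-\frac{\pi(J\setminus I)}{\pi(I)}E[r_n;X_n\in I]\Big\}.$$
For small $\tau$ the right side has a negative upper limit. But $\psi_n$ is bounded and $E|\psi_{n+1}-\psi_n|\to0$. Summation by parts shows that the Cesàro means of the left side tend to zero, a contradiction. □

## 4 The Algorithm and Ergodicity

### 4.1 ADMG

Let $f(x)=(x,xx^\top)\in\mathbb R^D$, where $D=d(d+3)/2$. Given an initial value $(X_0,S_0)\in\mathbb R^d\times\mathbb R^D$, define

$$S_n=(S_n',S_n'')=S_0+\sum_{j=1}^nf(X_j),\qquad \Sigma_n=\frac1n\Big(S_n''-\frac{S_n'S_n'^\top}{n+1}\Big). \tag{4.4}$$

The usual choice is $S_0=f(X_0)$. Let $\Sigma_0$ be any fixed symmetric matrix, $\theta_0=1$ and $A_0=0$. Iteration $n\ge0$ runs as follows.

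**Step 1.** If $\Sigma_n$ is positive definite, choose an orthonormal eigenbasis $E_1,\dots,E_d$, with eigenvalues $\lambda_i$. Otherwise use the coordinate basis and put $\lambda_i=0$.

**Step 2.** ADRSMG takes a Metropolis step along one uniformly chosen $E_i$. ADSSMG takes steps along $E_1,\dots,E_d$ in turn. The proposal density along $E_i$ is $q_{i,\Sigma_n,\theta_n}$. Call the resulting state $X_{n+1}$.

**Step 3.** Add the mean of the acceptance probabilities of this iteration to $A_n$, obtaining $A_{n+1}$. Put $\bar\alpha_{n+1}=A_{n+1}/(n+1)$, and define $\theta_{n+1}$ by (2.2).

Step 3 replaces the fixed window. Note that $\theta_n\in\Theta:=[e^{-0.6d},e^{1.4d}]$. We write $P_{\Sigma,\theta}$ for the kernel of Step 2 and $\mathcal F_n$ for the history up to $X_n$.

The basis may be any measurable function of $\Sigma_n$ whose coordinates are algebraic over the field generated by the entries of $\Sigma_n$. Algebraicity is automatic for simple eigenvalues. In a multiple eigenspace it holds, for example, for Gram–Schmidt applied to the projected coordinate vectors.

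### 4.2 Ergodicity

Write $B_R=\{x:|x|\le R\}$. We use the following conditions.

**B1:** $t$ is bounded away from zero and infinity on compact sets.

**B2:** There are $\Delta,c_0>0$, $\kappa\ge0$ and $R_0\ge1$ with the following property. For each orthonormal basis $(E_i)$ and each $|x|\ge R_0$, there is a set of step lengths $z\in(0,\Delta]$ of Lebesgue measure at least $c_0|x|^{-\kappa}$. For each such $z$, some path of at most $|x|^\kappa/c_0$ steps $\pm zE_i$ leads from $x$ into $B_{R_0}$, with $t\ge c_0|x|^{-\kappa}t(x)$ at all its vertices.

**B3:** The proposal densities are even and jointly measurable, and satisfy the following.

1. $q_{i,\Sigma,\theta}\ge\varepsilon(\Sigma)$ on $[-2\Delta,2\Delta]$. Here, for some $\varepsilon_0>0$, either $\varepsilon(\Sigma)=\varepsilon_0(1+\|\Sigma\|)^{-1/2}$ or $\varepsilon(\Sigma)\equiv\varepsilon_0$. In the second case we say that there is a *fixed component*.
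2. There are $L<\infty$ and even, jointly measurable functions $\bar q^{\,\zeta}_{i,\Sigma,\theta}$, $\zeta>0$, of integral at most $1+L\zeta$, such that $q_{i,\Sigma,\theta'}\le\bar q^{\,\zeta}_{i,\Sigma,\theta}$ whenever $\theta,\theta'\in\Theta$ and $|\log(\theta'/\theta)|\le\zeta$.

**B4:** For some $c>0$, $\max\{t(x+y),t(x-y)\}\ge c\,t(x)$ for all $x$ and all $|y|\le c$.

**Remark 1.** Gaussian proposals with variance $\sigma^2=0.01+\lambda_i\theta$ satisfy B3 with $L=1$ and any $\Delta$. The first part is immediate. For the second, let $\phi$ be any even density that is nonincreasing on $(0,\infty)$. For $\sigma_1\le\sigma\le\sigma_2$,
$$\sigma^{-1}\phi(z/\sigma)\le\sigma_2^{-1}\phi(z/\sigma_2)+\int_{\sigma_1}^{\sigma_2}v^{-2}\phi(z/v)\,dv,$$
and the right side has integral $1+\log(\sigma_2/\sigma_1)$. Mixing with a fixed centred Gaussian preserves B3 and provides a fixed component. For arbitrary families, B3 does not follow from A2–A4, which impose no regularity in $\theta$.

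Set
$$\kappa_1=(d+3)\kappa+1,\qquad b=4Ld^2,\qquad \eta=\frac1{40(\kappa_1+2)},\qquad p=\frac{b+2D+3}{\eta}. \tag{4.5}$$
Call an initial value, or an initial law, *good* if the algorithm is ergodic from it and
$$\frac1n\sum_{j=1}^n\varphi(X_j)\to\pi(\varphi)\quad\text{almost surely}$$
for every measurable $\varphi$ with $|\varphi(x)|\le C(1+|x|)^2$. In that case $\Sigma_n$ converges almost surely to the covariance of $\pi$.

**Theorem 1.** *Assume B1–B3 and $\pi(|x|^p)<\infty$. The following hold for both ADRSMG and ADSSMG, as defined in Section 4.1.*

*(a) Lebesgue-almost every initial value $(x_0,s_0)$ is good.*

*(b) An initial value is good if and only if, almost surely,*
$$\liminf_n|X_n|<\infty\quad\text{and}\quad\inf_n\varepsilon(\Sigma_n)>0. \tag{4.6}$$
*With a fixed component, ergodicity is equivalent to $P(|X_n|\to\infty)=0$.*

*(c) Suppose that B4 also holds, and that either there is a fixed component or $t(x)\le Ce^{-c|x|}$ for some $c,C>0$. Then every initial value is good.*

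The proof is given in Section A.

**Remark 2.** The usual initial values $(x_0,f(x_0))$ form a null set, so they require (b) or (c). The exponent $p$ is large, and we do not claim that it is sharp. We do not treat block lengths that grow with time.

### 4.3 Gaussian needles and other targets

**Proposition 2.** *(i) A1 and (2.3) imply B1, B2 with $\kappa=1$, and finiteness of all moments.*

*(ii) B2 holds with $\kappa=\kappa_0+1$ and any $\Delta$ if, for some $c>0$ and $\kappa_0\ge0$,*
$$t(\lambda x+y)\ge c|x|^{-\kappa_0}t(x)\quad\text{for }|x|\ge1,\ 0\le\lambda\le1,\ |y|\le c|x|^{-\kappa_0}. \tag{4.7}$$

**Proof.** (i) Consider the set of $z\in[\delta,\Delta]$ such that $t(x+ze)\ge\exp(\beta\delta/2)\,t(x)$ for all $|x|\ge R_0$ and all $e$ in (2.3). These sets are closed and increase to $[\delta,\Delta]$ as $R_0\to\infty$. Choose $R_0\ge1\vee\sqrt d\,\Delta$ so that the set has positive measure.

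For such $z$, repeatedly move the coordinate of largest absolute value, in the basis $(E_i)$, towards zero by $z$. Outside $B_{R_0}$, each step reduces the norm by an amount between $\delta/(2\sqrt d)$ and $\Delta$. It also multiplies $t$ by at least $\exp(\beta\delta/2)$. This proves B2 and $t(x)\le Ce^{-c|x|}$.

(ii) Take $z\in[r/2,r]$, where $r$ is a small multiple of $|x|^{-\kappa_0}$. Follow the segment from $x$ to $0$ by a lattice path of at most $C|x|/z$ steps that stays within $2\sqrt d\,z$ of it. □

Thus every target allowed by A1–A5 satisfies the hypotheses on the target in (a) and (b). With a fixed component, all that remains for a given initial value is non-escape, which ergodicity itself requires. By supermartingale convergence, non-escape follows from any simultaneous drift inequality $P_{\Sigma,\theta}V\le V$ outside a compact set with $0\le V(x)\to\infty$. Lemma 1 of Bai (2009) states such an inequality under A1–A4. Theorem 1 does not depend on that lemma.

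**Corollary 1.** *For both scans, every initial value is good in each of the following cases.*

*(i) The proposals are the Gaussians of Remark 1, with or without a fixed component, and $t$ is a finite mixture of positive log-concave densities whose logarithms have Lipschitz gradients.*

*(ii) The proposals are those Gaussians mixed with a fixed centred Gaussian. The target is either $t\propto\exp(-(1+|x|^2)^{s/2})$ with $0<s<1$, or a multivariate Student density with more than $p$ degrees of freedom, where $\kappa=L=1$ in (4.5).*

**Proof.** In (i), each component $t_l$ is bounded by $Ce^{-c|x|}$. It satisfies $t_l(\lambda x)\ge t_l(0)\wedge t_l(x)\ge c\,t_l(x)$ and $|\nabla\log t_l|\le C(1+|x|)$, which give (4.7) with $\kappa_0=1$. Also $t_l(x+y)t_l(x-y)\ge e^{-C|y|^2}t_l(x)^2$, which gives B4. Both (4.7) and B4 pass to finite mixtures.

In (ii), $\log t$ is Lipschitz and $t(\lambda x)\ge c\,t(x)$. These give B4 and (4.7) with $\kappa_0=0$. In both cases Theorem 1(c) applies. □

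Case (i) includes Gaussian needles of every shape and dimension. It also includes the standard Gaussian, whose eigenvalues all coincide.

## A Proof of Theorem 1

We assume B1–B3 and the moment condition throughout. Put $\mu=\pi\otimes\mathrm{Leb}$ on $\mathbb R^d\times\mathbb R^D$. Norms of functions are $L^2$ norms for $\pi$, $\mathrm{Leb}$ or $\mu$, according to their arguments. Define
$$w(x)=(1+|x|)^{-\kappa_1},\qquad \mathcal V(u)=\min_{a\in\mathbb R}\pi\big(w(u-a)^2\big).$$
The minimizer is $\pi(wu)/\pi(w)$. Since $p\ge\kappa_1+4$, we have $\pi((1+|x|)^4/w)<\infty$.

When $\theta$ is frozen, the pair $(X_n,S_n)$ preserves $\mu$. Invariant product measures for processes driven by their own additive functionals appear in Burdzy and White (2008) and Benaïm and Gauthier (2017). Lemmas 1–3 analyse the frozen process, and Lemmas 4 and 5 transfer the results to ADMG. These steps need a density for $(X_n,S_n)$. Lemma 6 produces one from a deterministic start.

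### A.1 An inequality uniform over bases

The first lemma uses the path method of Diaconis and Stroock (1991). For related comparisons between scans, see Kwon et al. (2026).

**Lemma 1.** *There is $c>0$ such that, if $P$ is $P_{\Sigma,\theta}$ or its adjoint, then with $\rho=c\,\varepsilon(\Sigma)^2\le1$,*
$$\|u\|^2-\|Pu\|^2\ge\rho\big\{\mathcal V(u)+\|Pu-u\|^2\big\},\qquad u\in L^2(\pi). \tag{A.8}$$

**Proof.** Put
$$\gamma(x,z)=\sum_{i,\pm}\big(t(x)\wedge t(x\pm zE_i)\big)\big(u(x\pm zE_i)-u(x)\big)^2,\qquad \mathcal E(u)=\int_0^\Delta\!\!\int\gamma(x,z)\,dx\,dz.$$
We first show that $\mathcal V(u)\le C\mathcal E(u)$, uniformly over bases.

Let $Q\supset B_{R_0}$ be the centred cube of side $2R_0$ with axes $E_i$, and let $a$ be the Lebesgue mean of $u$ on $Q$. Apply the Efron–Stein inequality on $Q$, and cut each segment parallel to an axis into $\lceil2R_0/\Delta\rceil$ equal pieces. By B1 this gives $\int_Q(u-a)^2d\pi\le C\mathcal E(u)$.

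Next let $R_0\le R\le|x|<2R$, and let $z$ be one of the step lengths in B2. Erase the loops of the path. Its vertices lie in $x+z\mathcal L$, where $\mathcal L$ consists of the integer combinations of the $E_i$ with coefficients of size at most $CR^\kappa$. By Cauchy–Schwarz,
$$t(x)(u(x)-a)^2\le CR^{2\kappa}\sum_{v\in\mathcal L}\Big\{\gamma(x+zv,z)+\big(\mathbf 1_Q\,t\,(u-a)^2\big)(x+zv)\Big\}.$$
Integrate over these $z$ and over $x$. Since $|\mathcal L|\le CR^{d\kappa}$,
$$\int_{R\le|x|<2R}(u-a)^2d\pi\le CR^{(d+3)\kappa}\mathcal E(u).$$
Summing over dyadic shells with the weight $w$ proves the claim.

Write $\varepsilon=\varepsilon(\Sigma)$, let $P_i$ be the step along $E_i$, and put $\mathcal D_i(u)=\langle u,(I-P_i)u\rangle$. By (2.1), $\sum_i\mathcal D_i(u)\ge\varepsilon\,\mathcal E(u)/2$.

Each proposal contains the triangular density on $[-2\Delta,2\Delta]$ with weight $2\Delta\varepsilon$. The Metropolis kernel of that density is positive semidefinite (compare Baxendale, 2005). Indeed, the triangular function is positive definite, $t(x)\wedge t(y)=\int_0^\infty\mathbf 1(t(x)>v)\mathbf 1(t(y)>v)\,dv$, and rejection is multiplication by a nonnegative function. Thus the spectrum of $P_i$ lies in $[-1+2\Delta\varepsilon,1]$, and
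$$\|u\|^2-\|P_iu\|^2\ge2\Delta\varepsilon\,\mathcal D_i(u),\qquad\|P_iu-u\|^2\le2\mathcal D_i(u).$$
For the random scan, (A.8) follows by convexity.

For a product in either order, number the factors so that $u_0=u$, $u_i=P_iu_{i-1}$ and $u_d=Pu$. Let $\delta=\|u\|^2-\|Pu\|^2$. Then $\sum_i\mathcal D_i(u_{i-1})\le C\delta/\varepsilon$, so $\|u_i-u\|^2\le C\delta/\varepsilon$ for every $i$. Consequently
$$\mathcal D_i(u)\le2\mathcal D_i(u_{i-1})+4\|u-u_{i-1}\|^2\le C\delta/\varepsilon,$$
which proves (A.8). □

### A.2 Chains with a frozen scale

For a function $\varphi$ put $\varphi_R=(\varphi-\pi(\varphi\mid B_R))\mathbf 1_{B_R}$, so that $\pi(\varphi_R)=0$. Let $a_*=4(b+2D+4)$.

A *frozen chain* with parameters $(T,R,\rho)$, where $0<\rho\le1$, is a Markov chain
$$X_{j+1}\sim P_{j,S_j}(X_j,\cdot),\qquad S_{j+1}=S_j+f_R(X_{j+1}),\qquad0\le j<T,$$
with the following properties.

- The kernels $P_{j,s}$ are measurable in $s$ and preserve $\pi$. Their adjoints are Markov kernels satisfying (A.8).
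- $S_0$ lies in a unit cube, and $(X_0,S_0)$ has a $\mu$-density $h_0\le T^{a_*}$.
- $R\ge1$, $R^{\kappa_1+2}\le T^{1/4}$ and $T^{a_*+2D}\pi(B_R^c)\le1/T$.

In this subsection $T$ is large, and constants are uniform over such chains.

Let $P_j^*$ act on $u(\cdot,s)$ as the adjoint of $P_{j,s}$, and let $Uu(x,s)=u(x,s-f_R(x))$. The shear in $U$ preserves $\mu$. The density of $(X_j,S_j)$ satisfies $h_{j+1}=UP_j^*h_j$, so $h_j\le T^{a_*}$. Since $|f_R|\le CR^2$, all $S_j$ lie in a fixed set of volume at most $T^{2D}$. In particular $P(|X_j|>R)\le1/T$.

The next lemma is an exponential operator bound in the manner of Lezaud (1998).

**Lemma 2.** *If $|\varphi(x)|\le(1+|x|)^2$, a frozen chain satisfies*
$$E\Big|\sum_{j=1}^T\varphi_R(X_j)\Big|\le C\rho^{-1}\sqrt{T\log T},$$
*where $C$ does not depend on $\rho$.*

**Proof.** We have $\pi(\varphi_R^2/w)\le C$ and $|\varphi_R|/w\le CT^{1/4}$. Take $\lambda=\pm\rho\sqrt{\log T/T}$. For $u\in L^2(\pi)$ let $v=e^{\lambda\varphi_R}u$. Expanding $v$ about the minimizer in $\mathcal V(v)$ gives
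$$|\pi(\varphi_Rv^2)|\le C\|v\|\mathcal V(v)^{1/2}+CT^{1/4}\mathcal V(v).$$
Also $\|u\|^2\ge\|v\|^2-2\lambda\pi(\varphi_Rv^2)$ and $\|v\|\le2\|u\|$. By (A.8),
$$\|P_{j,s}^*v\|^2\le\|u\|^2+2\lambda\pi(\varphi_Rv^2)-\rho\mathcal V(v)\le(1+C\lambda^2/\rho)\|u\|^2.$$
The same bound holds for the operator $UP_j^*e^{\lambda\varphi_R}$ on $L^2(\mu)$. Apply these operators successively to $h_0$, and use Cauchy–Schwarz on the support. This gives
$$E\exp\Big(\lambda\sum_{j<T}\varphi_R(X_j)\Big)\le T^{D+a_*/2}e^{CT\lambda^2/\rho}\le T^{C}.$$
Jensen's inequality, with both signs of $\lambda$, proves the bound for the sum over $0\le j<T$. Shifting the indices changes the sum by at most $CR^2$. □

The next lemma controls the law at the final time, with no continuity of $s\mapsto P_{j,s}$. The comparison of entropy with displacement comes from Nash (1958).

**Lemma 3.** *For fixed $\rho$, a frozen chain satisfies*
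$$\|P(X_T\in\cdot)-\pi\|_{TV}\le C\sqrt{\beta_T},\qquad\beta_T=\frac{\log\log T}{\log T}.$$

**Proof.** Constants may now depend on $\rho$. Put
$$H_j=\int h_j\log h_j\,d\mu,\qquad\delta_j=H_j-H_{j+1},\qquad\bar\delta_j=\delta_j+\delta_{j+1},\qquad u_j=\sqrt{h_j}.$$

*Step 1: a small entropy loss makes the density nearly a smooth function of $s$.* If $\nu$ is a probability measure, $h\ge0$ and $\nu(h)=1$, then
$$\nu(h\log h)\ge2-2\nu(\sqrt h)\ge1-\nu(\sqrt h)^2.$$
By homogeneity this gives the inequality of Miclo (1997),
$$\delta_j\ge\int\big(P_j^*h_j-(P_j^*u_j)^2\big)d\mu=\|u_j\|^2-\|P_j^*u_j\|^2.$$
The middle expression also bounds $\|(P_j^*h_j)^{1/2}-P_j^*u_j\|^2$.

Let $G_j(s)=\pi(wu_j(\cdot,s))/\pi(w)$, so that $\|G_j\|\le C$. By (A.8),
$$\int w(u_j-G_j)^2d\mu+\|(P_j^*h_j)^{1/2}-u_j\|^2\le C\delta_j. \tag{A.9}$$
Since $u_{j+1}=U(P_j^*h_j)^{1/2}$, it follows that
$$\int w(x)\big(G_{j+1}(s+f_R(x))-G_j(s)\big)^2d\mu\le C\bar\delta_j.$$
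Compare two points $x,x'\in B_1$ and apply Plancherel's theorem. We obtain
$$\int|\widehat G_{j+1}(\xi)|^2\big(1-|\chi(\xi)|^2\big)d\xi\le C\bar\delta_j,$$
where $\chi$ is the characteristic function of $f(Y)$ for $Y$ uniform on $B_1$.

For $\xi\ne0$ the polynomial $\xi\cdot f$ is nonconstant. Hence $f(Y)$ has a nonsingular covariance, and $|\chi(\xi)|<1$. The polynomial map $(y_0,\dots,y_d)\mapsto\sum_if(y_i)$ has a surjective differential when $y_0=0$ and $y_1,\dots,y_d$ are the coordinate vectors. It therefore has one almost everywhere, and a sum of $d+1$ independent copies of $f(Y)$ has a density. Thus $\chi\to0$ at infinity. Together these facts give $1-|\chi(\xi)|^2\ge c(1\wedge|\xi|^2)$.

For $0<\Lambda\le1$, define the real function $F=F_{j,\Lambda}$ of $s$ by $\widehat F=\widehat G_{j+1}\mathbf 1(|\xi|\le\Lambda)$. Use (A.9) on $B_R$, where $1/w\le CT^{1/4}$, and the tail bounds outside $B_R$. We get
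$$\|u_{j+1}-F\|^2\le C\big\{(\Lambda^{-2}+T^{1/4})\bar\delta_j+T^{-1}\big\}, \tag{A.10}$$
$$\|\nabla F\|^2\le C\bar\delta_j,\qquad\|\nabla^2F\|^2\le C\Lambda^2\bar\delta_j,\qquad\|F\|_\infty^2\le C\Lambda^D. \tag{A.11}$$

*Step 2: little entropy is lost in the second half.* Let $s_*$ be the centre of the initial cube and $\sigma=\sqrt{T\log T}$. Lemma 2 gives $E|S_T-s_*|\le C\sigma$. Nonnegativity of relative entropy with respect to the density proportional to $e^{-|s-s_*|/\sigma}$ yields
$$H_T\ge-\tfrac D2\log T-C\log\log T.$$
As $H_0\le a_*\log T$, some $j<T/3$ has $\bar\delta_j\le C\log T/T$.

Take $\Lambda=\log T/\sqrt T$. Then $\|u_{j+1}-F\|^2\le C/\log T$. Choose $M=C'\Lambda^D\ge4\|F\|_\infty^2$. On $\{h_{j+1}>M\}$ we have $u_{j+1}\le2(u_{j+1}-F)$, so this set has probability at most $C/\log T$. Hence
$$H_{j+1}\le\log M+\frac C{\log T}\log\frac{T^{a_*}}M\le-\tfrac D2\log T+C\log\log T.$$
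Therefore $\sum_{T/2\le i<T}\delta_i\le C\log\log T$.

Since $\sum_{\sqrt T\le\ell\le T/3}1/\ell\ge c\log T$, there is an $\ell$ in this range with $\ell\,\bar\delta_{T-\ell-1}\le C\beta_T$. From now on let $F=F_{T-\ell-1,\,\ell^{-1/2}}$. By (A.10) and (A.11),
$$\|u_{T-\ell}-F\|^2+\ell\|\nabla F\|^2+\ell^2\|\nabla^2F\|^2\le C\beta_T. \tag{A.12}$$

*Step 3: $F$ changes little in the remaining $\ell$ steps.* Put $F_{T-\ell}=F$, $F_{j+1}=UP_j^*F_j$ and $v_j=F_j-F$. Then $v_{j+1}=U(P_j^*v_j+g)$, where
$$g(x,s)=F(s)-F(s+f_R(x)).$$
Let $\bar g(s)=\pi(g(\cdot,s))$. Since $\pi(f_R)=0$ and $|f_R(x)|\le C(1+|x|)^2$, Taylor's formula gives
$$\|\bar g\|\le C\|\nabla^2F\|,\qquad\int\frac{g^2+\bar g^2}w\,d\mu\le C\|\nabla F\|^2.$$
Write
$$\langle P_j^*v_j,g\rangle=\langle P_j^*v_j-v_j,g\rangle+\langle v_j,g-\bar g\rangle+\langle v_j,\bar g\rangle.$$
In the second term, any $L^2$ function of $s$ may be subtracted from $v_j$. Put $Q_j=\int\mathcal V(v_j(\cdot,s))ds+\|P_j^*v_j-v_j\|^2$. By (A.8) and (A.12),
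$$\begin{aligned}\|v_{j+1}\|^2&\le\|v_j\|^2-\rho Q_j+C\sqrt{Q_j}\,\|\nabla F\|+C\|v_j\|\|\nabla^2F\|+C\|\nabla F\|^2\\&\le(1+1/\ell)\|v_j\|^2+C\beta_T/\ell.\end{aligned}$$
Thus $\|v_T\|^2\le C\beta_T$.

*Step 4: conclusion.* Let $u$ be the image of $u_{T-\ell}$ under the same $\ell$ operators. They are contractions, so $\|u-F\|\le C\sqrt{\beta_T}$. With (A.12) this gives $\|u\|\ge1-C\sqrt{\beta_T}$. Jensen's inequality gives $u^2\le h_T$. Hence
$$\int|h_T-F^2|\,d\mu\le1-\|u\|^2+\int|u^2-F^2|\,d\mu\le C\sqrt{\beta_T}.$$
Since $F$ does not depend on $x$, integrating out $s$ proves the lemma. □

### A.3 The adaptive chain

Call an initial value or law *regular* if, for each $\xi>0$, there are $n_0$, $K_0$ and an event $\Omega_0\in\mathcal F_{n_0}$ such that
$$P(\Omega_0)>1-\xi,\qquad P\big((X_{n_0},S_{n_0})\in\cdot\,,\ \Omega_0\big)\le K_0\,\mu. \tag{A.13}$$
As in Saksman and Vihola (2010), we first bound the growth of the chain.

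**Lemma 4.** *Under (A.13),*
$$P\big((X_n,S_n)\in\cdot\,,\ \Omega_0\big)\le Cn^{b+1}\mu,\qquad n>n_0. \tag{A.14}$$
*Moreover, the events*
$$\Omega_n^K=\Omega_0\cap\{|S_0|\le K,\ |X_j|\le Kj^\eta\text{ for }1\le j\le n\}$$
*satisfy $P(\Omega_\infty^K)\to P(\Omega_0)$ as $K\to\infty$.*

**Proof.** Add to $A_n$ a single independent uniform variable on $(0,1)$, and call the sum $\tilde A$. Update $\tilde A$ after every Metropolis step by adding $\omega\alpha$. Here $\alpha$ is the acceptance probability, and $\omega$ is $1$ for the random scan and $1/d$ for the systematic scan. At time $n_0$ the law of $(X,S,\tilde A)$ on $\Omega_0$ is at most $K_0\,\mu\otimes\mathrm{Leb}$.

Consider a step along $E_i$ in iteration $n\ge1$. The new value $a'$ of $\tilde A$ satisfies $0\le a'-A_n\le2$. Clip $a'/n$ to $[0,1]$ and insert it in (2.2). The logarithm of the result is within $4d/n$ of $\log\theta_n$. By B3, the proposal density is thus bounded by an even function $\bar q_{s,a'}$, where $s=S_n$, whose integral is at most $1+4dL/n$.

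Suppose that the law before the step is at most $M\,\mu\otimes\mathrm{Leb}$. For a bounded, compactly supported $\Psi\ge0$, its expectation on $\Omega_0$ after the step is at most
$$M\int t(x)\,\bar q_{s,a+\omega\alpha}(z)\big\{\alpha\Psi(x+zE_i,s,a+\omega\alpha)+(1-\alpha)\Psi(x,s,a+\omega\alpha)\big\}\,da\,dz\,dx\,ds,$$
where $\alpha=\alpha(x,x+zE_i)$. Translate $a$ by $\omega\alpha$. Then use the evenness of $\bar q$ and the symmetry of $t(x)\alpha(x,y)$. The expression is at most $M(1+4dL/n)\int\Psi\,d\mu\,da$.

Updating $S$ preserves $\mu$. Iteration $0$ costs no factor, because $\theta_0$ is fixed. The product of all factors up to time $n$ is at most $Cn^b$. Integrating out $\tilde A\in[0,n+1]$ proves (A.14).

Let $K\ge1$. On $\Omega_{n-1}^K$ we have $|S_n-f(X_n)|\le CK^2n^2$. By (A.14) and (4.5),
$$P(\Omega_{n-1}^K\setminus\Omega_n^K)\le Cn^{b+1}(K^2n^2)^D(Kn^\eta)^{-p}=CK^{2D-p}n^{-2}.$$
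Sum over $n>n_0$ and let $K\to\infty$. □

**Lemma 5.** *Every regular initial value or law is good.*

**Proof.** Fix $\Omega_0$ and $K$. Constants may depend on them. We freeze the scale by a coupling of the kind used by Roberts and Rosenthal (2007), while the directions continue to adapt.

Let $n$ be large, $n^{1/4}\le T\le2n^{1/4}$, $R=n^{2\eta}$ and $\Gamma\ge1$. Partition $\Omega_n^K$ according to $\lfloor A_n\rfloor$ and the unit lattice cube containing $S_n$. There are at most $Cn^{2D+1}$ pieces. Those of probability less than $n^{-2D-2}$ have total probability at most $C/n$. Conditionally on any other piece, (A.14) bounds the density of $(X_n,S_n)$ by $Cn^{b+2D+3}\le T^{a_*}$.

On such a piece, let $\theta^*$ be the value of (2.2) at $\lfloor A_n\rfloor/n$. Define $P_{j,s}=P_{\Sigma,\theta^*}$, where $\Sigma$ is computed by (4.4) at time $n+j$ from the statistic $s+j\pi(f\mid B_R)$. If $\|\Sigma\|>\Gamma$, replace $\Sigma$ by $0$. Start from $(X_n,S_n)$.

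This is a frozen chain with $\rho=c/\Gamma$. Indeed, Lemma 1 applies, $R^{\kappa_1+2}=n^{1/20}\le T^{1/4}$, and
$$T^{a_*+2D+1}\pi(B_R^c)\le Cn^{b+2D+4+(2D+1)/4-2(b+2D+3)}\to0.$$

For $j\le T$ we have $|\log(\theta_{n+j}/\theta^*)|\le CT/n$. By B3, corresponding proposals differ by at most $CT/n$ in total variation. Couple them maximally, and use the same indices and acceptance variables. Put
$$\Omega^*=\Omega_\infty^K\cap\{\|\Sigma_{n+j}\|\le\Gamma\text{ for }0\le j\le T\}.$$
On $\Omega^*$ the adaptive chain stays in $B_R$ during the window. So on $\Omega^*$ the two $X$-paths agree outside an event of probability at most $CT^2/n\le Cn^{-1/2}$. For every bounded measurable $\Psi\ge0$ we obtain
$$E[\Psi(X_{n+1},\dots,X_{n+T});\Omega^*]\le\sup E^{\rm frozen}\,\Psi(X_1,\dots,X_T)+Cn^{-1/2}\|\Psi\|_\infty, \tag{A.15}$$
where the supremum is over frozen chains with these parameters.

*The strong law.* Take $\Gamma=CR^2\le Cn^{1/30}$, with $C$ large enough that $\Omega^*=\Omega_\infty^K$. Lemma 2 and (A.15) give
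$$E\Big[\Big|\sum_{j=1}^T\varphi_R(X_{n+j})\Big|;\Omega_\infty^K\Big]\le CTn^{-1/12}.$$
For $N=2^i$, divide $(N,2N]$ into windows of length $T=\lceil(2N)^{1/4}\rceil$. On $\Omega_\infty^K$, the total of the absolute window sums has expectation at most $CN^{11/12}$. By Markov's inequality and Borel–Cantelli, this total is almost surely $o(N)$ there.

An incomplete window contributes $O(TN^{4\eta})=o(N)$. Within a window, $\varphi(X_j)-\pi(\varphi)$ differs from $\varphi_R(X_j)$ by $\pi(\varphi\mid B_R)-\pi(\varphi)=o(1)$. Hence, almost surely on $\Omega_\infty^K$,
$$\max_{N\le N'\le2N}\Big|\sum_{N<j\le N'}\big(\varphi(X_j)-\pi(\varphi)\big)\Big|=o(N).$$
These events have probability arbitrarily close to one, so the strong law follows. In particular $\sup_j\|\Sigma_j\|<\infty$ almost surely.

*Ergodicity.* Now fix $\Gamma$, so that $\rho$ is fixed. For large $N$ take $T=\lceil N^{1/4}\rceil$ and $n=N-T$. Lemma 3 and (A.15) give, uniformly over Borel sets $B$,
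$$P(X_N\in B)\le\pi(B)+1-P(\Omega_\infty^K)+P\big(\sup_j\|\Sigma_j\|>\Gamma\big)+o(1).$$
Let $N$, $\Gamma$ and $K$ tend to infinity in this order, and then let $\xi\to0$. □

### A.4 Deterministic initial values

Fix $(x_0,s_0)$. Let $\mathbb K$ be the countable field generated by the entries of $x_0$, $s_0$ and $\Sigma_0$. Let $r_n$ be the transcendence degree of $\mathbb K(X_n,S_n)$ over $\mathbb K$. Call time $n$ *open* if the coordinates of $X_n$ are algebraically dependent over $\mathbb K(S_n)$. The next lemma is an algebraic analogue of the dimension-raising argument of control theory (Krener, 1974).

**Lemma 6.** *The law of $(X_n,S_n)$ restricted to $\{r_n=d+D\}$ is absolutely continuous. Moreover, the following hold almost surely.*

*(i) The sequence $r_n$ is nondecreasing. If $n$ is open, there is an index $i$, determined by the past, such that an accepted step along $E_i$ in iteration $n$ gives $r_{n+1}>r_n$.*

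*(ii) If neither $n$ nor $n+1$ is open, then $r_{n+1}=d+D$.*

**Proof.** Let $Z=(Z_1,\dots,Z_m)$ list the increments proposed up to time $n$. Each has a conditional density given the past. Thus $Z$ has a density, and its coordinates are almost surely algebraically independent over $\mathbb K$. By induction, every state and direction is algebraic over the field generated by $\mathbb K$ and the increments drawn so far.

Suppose $r_n=d+D$. Complete $Y=(X_n,S_n)$ by a subvector $Z_J$ to a transcendence basis of $\mathbb K(Y,Z)$. This basis has $m$ elements. Each $Z_l$ is a simple root of a polynomial with coefficients in $\mathbb K[Y,Z_J]$. By the implicit function theorem, $Z$ is the value at $(Y,Z_J)$ of one of countably many fixed $C^1$ maps from open subsets of $\mathbb R^m$ to $\mathbb R^m$. Such maps send null sets to null sets. So if $Y$ lies in a given null set, then $Z$ lies in a fixed null set. This proves absolute continuity.

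(i) Let $\mathbb L$ be the algebraic closure of $\mathbb K(S_n)$ in $\mathbb C$. It contains the coordinates of every $E_i$. For a point $y$, let $W(y)\subset\mathbb C^d$ be the smallest algebraic set defined over $\mathbb L$ that contains $y$. It is irreducible, and its dimension is the transcendence degree of $\mathbb L(y)$ over $\mathbb L$.

An accepted step takes $y$ to $y'=y+zE_i$, where $z$ is transcendental over $\mathbb L(y)$. A polynomial over $\mathbb L$ that vanishes at $y'$ therefore vanishes on the whole line $y+\mathbb CE_i$. For rational $v$, the set $W(y')-vE_i$ is defined over $\mathbb L$ and contains $y$, so it contains $W(y)$. Hence
$$W(y)+\mathbb CE_i\subset W(y').$$
A rejected step leaves $W$ unchanged. Since $\mathbb K(X_{n+1},S_{n+1})=\mathbb K(X_{n+1},S_n)$,
$$r_{n+1}-r_n=\dim W(X_{n+1})-\dim W(X_n)\ge0.$$
If $n$ is open, then $W(X_n)\ne\mathbb C^d$. So $W(X_n)+\mathbb CE_i\ne W(X_n)$ for some $i$. An accepted step along this $E_i$ makes $W(X_{n+1})$ strictly larger than $W(X_n)$. By irreducibility its dimension is larger.

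(ii) If $n$ is not open, then $W(X_{n+1})=\mathbb C^d$, so the coordinates of $X_{n+1}$ are algebraically independent over $\mathbb K(S_n)$. If $n+1$ is not open either, both $\mathbb K(S_n)$ and $\mathbb K(S_{n+1})$ have transcendence degree $r_{n+1}-d$.

Let $\mathcal S$ and $\mathcal S'$ be the smallest algebraic subsets of $\mathbb C^D$, defined over $\overline{\mathbb K}$, that contain $S_n$ and $S_{n+1}$ respectively. They are irreducible and have the same dimension. By independence, a polynomial over $\overline{\mathbb K}$ that vanishes at $S_n+f(X_{n+1})$ vanishes on $\mathcal S+f(y)$ for every $y\in\mathbb C^d$. Hence $\mathcal S+f(y)=\mathcal S'$ for every $y$.

Taking $y=0$ gives $\mathcal S=\mathcal S'$. So $\mathcal S$ is invariant under the additive group generated by $f(\mathbb C^d)$. Since $f(y)+f(-y)=(0,2yy^\top)$, this group is $\mathbb C^D$. Thus $r_{n+1}-d=D$. □

**Proof of Theorem 1.** Fix an initial value. Suppose that $r_n$ almost surely reaches $d+D$. Since $\mu$ is equivalent to Lebesgue measure, Lemma 6 and truncation of the density give (A.13). The initial value is then good by Lemma 5.

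Put $p_n=P(r_{n+1}>r_n\mid\mathcal F_n)$. Since $E\sum_np_n\le d+D$, the sum is almost surely finite. To prove that an initial value is good, it therefore suffices to show that $\sum_np_n=\infty$ almost surely on
$$\mathcal N=\{r_n<d+D\text{ for all }n\}.$$
On $\mathcal N$, at least one of any two consecutive times is open.

*(b)* Assume (4.6), and fix $K$. Whenever $|X_n|\le K$ and $\varepsilon(\Sigma_n)\ge1/K$, all increments of iteration $n$ have size at most $\Delta$ with conditional probability bounded below.

Consider the event that $\inf_n\varepsilon(\Sigma_n)\ge1/K$ and $|X_n|\le K$ infinitely often. By the conditional Borel–Cantelli lemma, on this event $X_n$ and $X_{n+1}$ both lie in $B_{K+d\Delta}$ infinitely often. On $\mathcal N$ this gives infinitely many open times in that ball. At each of them, B1, B3 and Lemma 6(i) give $p_n\ge c(K)>0$. Taking the union over integers $K$ proves sufficiency.

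Conversely, the strong law for $\mathbf 1_{B_1}$ and for $f$ implies (4.6). Finally, ergodicity alone makes $(X_n)$ tight, so it implies $P(|X_n|\to\infty)=0$ by Fatou's lemma. With a fixed component this is (4.6).

*(c)* By B3 and B4, a step of iteration $n$ is accepted with probability at least $c\,\varepsilon(\Sigma_n)$, from any position and in any direction. So $p_n\ge c\,\varepsilon(\Sigma_n)$ at open times. With a fixed component this proves the claim.

Otherwise, realize each acceptance decision by an independent uniform variable on $(0,1)$. A step multiplies $t$ by at least that variable. The law of large numbers for their logarithms gives $-\log t(X_n)\le O(n)$ almost surely. The exponential tail bound then gives $|X_n|=O(n)$ and $\|\Sigma_n\|=O(n^2)$. Hence $\inf_{n\ge1}n\,\varepsilon(\Sigma_n)>0$ almost surely, and $\sum_np_n=\infty$ on $\mathcal N$.

*(a)* Give $(X_0,S_0)$ a positive density. This law is regular with $n_0=0$, so by Lemma 5 it satisfies (4.6). By Fubini's theorem, (4.6) holds from Lebesgue-almost every initial value. Part (b) completes the proof. □

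## References

C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16:1462–1505, 2006.

Y.F. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16:116–154, 2010.

Y. Bai. An adaptive directional Metropolis-within-Gibbs algorithm. *Preprint, University of Toronto*, 2009.

Y. Bai, G.O. Roberts, and J.S. Rosenthal. On the containment condition for adaptive Markov chain Monte Carlo algorithms. *Adv. Appl. Stat.*, 21:1–54, 2011.

P.H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.*, 15:700–738, 2005.

M. Benaïm and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Related Fields*, 169:63–104, 2017.

A. Brown and J.S. Rosenthal. Weak convergence of adaptive Markov chain Monte Carlo. arXiv:2406.00820, 2024.

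K. Burdzy and D. White. Markov processes with product-form stationary distribution. *Electron. Commun. Probab.*, 13:614–627, 2008.

C. Chimisov, K. Łatuszyński, and G.O. Roberts. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

A. Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1:36–61, 1991.

G. Fort, É. Moulines, and P. Priouret. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.*, 39:3262–3289, 2011.

H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

A.J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12:43–52, 1974.

Y. Kwon, G. Jones, and Q. Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229, 2026.

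P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.

K. Łatuszyński, G.O. Roberts, and J.S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23:66–98, 2013.

P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 8:849–867, 1998.

L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 136–167, 1997.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

G.O. Roberts and J.S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44:458–475, 2007.

E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 20:2178–2203, 2010.
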